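\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\prompt}{PROMPT--LTL}
\DeclareMathOperator{\X}{\mathbf{X}}
\DeclareMathOperator{\G}{\mathbf{G}}
\DeclareMathOperator{\Fp}{\mathbf{F_P}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\wrt}{\mathrm{wr}}
\newcommand{\nxt}{\mathrm{nx}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\pfirst}{\varphi_{\mathrm{first}}}
\newcommand{\pmid}{\varphi_{\mathrm{mid}}}
\newcommand{\plast}{\varphi_{\mathrm{last}}}
\newcommand{\cond}[1]{\mathsf{#1}}

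\begin{document}

\begin{frontmatter}
\title{How Prompt Bounds Grow in Synchronous Pipelines\\ with Local Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jacobs, Tentrup, and Zimmermann asked how the bound on prompt eventualities depends on the number of components of a distributed system. We answer this question for synchronous pipelines with local specifications. Three fixed \prompt{} formulas constrain the first process, each inner process, and the last process, and a finite-state implementation is chosen separately for each length~$n$.
Let $\tow(n)$ be a tower of twos of height~$n$. Every function that is computable in unary in time $\tow(n+O(1))$ is exactly the least achievable bound of such a specification, even with one-bit wires and a single prompt operator. Conversely, the least bound of every such specification is within a factor of two of one of these functions.
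If the second process has an additional input from the environment and a formula of its own, then the least bounds are exactly the functions that are computable from above.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear Temporal Logic (LTL)~\cite{Pnueli77} can demand that something happens eventually, but not that the waiting times stay below some unspecified limit. Parametric LTL~\cite{AETP01} and its fragment \prompt{}~\cite{KPV09} add this ability. In the latter, $\Fp\psi$ says that $\psi$ holds within $k$ steps, where $k$ is common to all executions. The least $k$ for which a specification can be implemented is the best reaction time that any implementation can guarantee.

In distributed synthesis, the implementation consists of several processes, each with a partial view of the system. The problem is undecidable in general, but decidable for pipelines~\cite{PR90,KV01} and for all other architectures without an information fork~\cite{FS05}. Jacobs, Tentrup, and Zimmermann~\cite{JTZ18} proved that the same architectures are decidable for synchronous \prompt{} synthesis. They let an extra process divide time into blocks, and they read off a bound~$k$ from the size of its implementation. This estimate inherits the non-elementary blow-up of the underlying LTL algorithm, which leaves open whether such large bounds are ever needed. Their paper closes by asking how the bound depends on the number of components.

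For this question to be about the components, the specification of a component must stay the same as the system grows. We therefore fix three formulas: one for the first process of a pipeline, one for every inner process, and one for the last process. Each is \emph{local}, i.e., it only mentions the wire entering the process and the wire leaving it. We call such a triple~$\Phi$ a \emph{scheme} and write $\opt_\Phi(n)$ for the least bound achievable with $n$ processes. The implementation may depend on~$n$.

\subsection{Our Contributions}

We determine the possible growth rates of $\opt_\Phi$. Every function computable in unary in time $\tow(n+O(1))$ equals $\opt_\Phi$ for some scheme (Theorem~\ref{thm:lower}). The formulas use only two propositions, the incoming and the outgoing bit, and contain one prompt operator in total. Thus, under one fixed specification, each further component can exponentiate the best reaction time. The reaction time can also grow like the inverse Ackermann function, or oscillate between zero and $\tow(n)$.

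Up to a factor of two, no other functions occur. If only the last formula contains prompt operators, the characterization is exact (Theorem~\ref{thm:upper}). As consequences, we characterize the sets of lengths at which an LTL scheme is realizable, and we show that it is $\Sigma^0_2$-complete whether one bound suffices for all lengths.

Finally, we introduce an information fork by giving the second process its own input and its own formula. The least bounds then become exactly the functions that are computable from above (Theorem~\ref{thm:fork}).

The main difficulty is locality. The usual way to gain an exponential is to test a process at a position that is hidden from it. In a pipeline with local specifications, a process sees the history of everything its formula mentions, and its successor sees everything it writes. We recover secrecy in two steps. First, the \emph{reader} of a wire has to predict part of its contents, which prevents the \emph{writer} from using what it knows. Second, the predictions are encrypted, and each ciphertext serves as the key of the next process. So one stream of keys suffices for any number of processes.

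\subsection{Related Work}

For a single process, optimal bounds can be doubly exponential in the size of the formula, and no larger~\cite{Z13}. Tentrup, Weinert, and Zimmermann~\cite{TWZ16} approximate them within a factor of two, and we reuse their idea in Section~\ref{sec:upper}. Jacobs, Sakr, and Zimmermann~\cite{JSZ20} prove cutoffs for prompt properties of guarded protocols and token-passing systems. There, as in parameterized synthesis~\cite{JB14}, the same process templates are used for all~$n$. Remark~\ref{rem:templates} compares this convention with ours.

Pnueli and Rosner~\cite{PR90}, building on Peterson and Reif~\cite{PeR79}, showed that pipeline synthesis is non-elementary. Their specifications are global and are part of the input. Genest et al.~\cite{GGMW13} prove a tower lower bound for asynchronous games with causal memory. Our construction shares with this line of work the use of counters to verify longer counters, which goes back to Stockmeyer~\cite{S74}. Encryption by exclusive-or has been used before to hide signals in distributed synthesis~\cite{FS05}.

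Local specifications were studied by Madhusudan and Thiagarajan~\cite{MT01}. Our upper bound adapts their automata for the languages carried by wires, and the undecidability caused by an input to an inner process is also due to them. We know of no earlier non-elementary lower bound for synchronous pipelines with local specifications. Using the size of a system as the only input is familiar from first-order spectra~\cite{JS74} and from translationally invariant tilings~\cite{GI09}.

\subsection{Structure}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} constructs schemes with prescribed least bounds, and Section~\ref{sec:upper} proves the converse. Section~\ref{sec:fork} treats the additional input, and Section~\ref{sec:conc} lists open questions.

\section{\prompt{} and Pipelines}\label{sec:prelim}

\prompt{} formulas are built from propositions and their negations with $\wedge$, $\vee$, $\X$, $\U$, $\R$, and $\Fp$. They are evaluated on an infinite word~$x$ with respect to a bound $k\in\nats$. The formula $\Fp\psi$ holds at position~$t$ if $\psi$ holds at one of $t,\dots,t+k$, and the other operators have their LTL meaning. We write $(x,k)\models\varphi$ if $\varphi$ holds at position~$0$. Formulas without $\Fp$ are LTL formulas and may be negated freely. Satisfaction is preserved when $k$ increases. For fixed~$k$, replacing each $\Fp\psi$ by $\bigvee_{i\le k}\X^i\psi$ gives an equivalent LTL formula, the \emph{$k$-unfolding}.

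\paragraph{The Alternating Color Technique}
A \emph{coloring} is a sequence $r\in\{0,1\}^\omega$ that changes its value infinitely often. Its \emph{blocks} are its maximal constant intervals.

\begin{lemma}[\cite{KPV09}]\label{lem:color}
From a \prompt{} formula $\varphi$ one can compute an LTL formula $\rel(\varphi)$, with one more proposition for the color, such that the following holds for all words~$x$, colorings~$r$, and $k\ge1$.
\begin{enumerate}
\item If $(x,k)\models\varphi$ and all blocks of $r$ have length at least $k$, then $x$ colored by $r$ satisfies $\rel(\varphi)$.
\item If $x$ colored by $r$ satisfies $\rel(\varphi)$ and all blocks of $r$ have length at most~$k$, then $(x,2k)\models\varphi$.
\end{enumerate}
If $\varphi$ is an LTL formula, then $\rel(\varphi)=\varphi$.
\end{lemma}

\paragraph{Pipelines}
Let $\Sigma=\{0,1\}^d$. The pipeline of length $n\ge2$ and \emph{width}~$d$ has processes $p_1,\dots,p_n$ and wires $0,\dots,n$. The environment writes wire~$0$, and $p_j$ reads wire $j-1$ and writes wire~$j$. An \emph{implementation} consists of strategies $f_1,\dots,f_n\colon\Sigma^*\to\Sigma$ computed by finite Moore machines. An \emph{execution} is a tuple $(x_0,\dots,x_n)$ of words in $\Sigma^\omega$, where $x_0$ is arbitrary and
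\[
x_j(t)=f_j\bigl(x_{j-1}(0)\cdots x_{j-1}(t-1)\bigr)\qquad(1\le j\le n,\ t\in\nats).
\]
This is the synchronous model of~\cite{JTZ18}.

\begin{definition}
A \emph{scheme} of width $d$ is a triple $\Phi=(\pfirst,\pmid,\plast)$ of \prompt{} formulas over $d$ input and $d$ output propositions. Given $n$, let $\varphi_1=\pfirst$, $\varphi_n=\plast$, and $\varphi_j=\pmid$ for $1<j<n$. An implementation \emph{realizes $\Phi$ with bound $k$} if $((x_{j-1},x_j),k)\models\varphi_j$ for all executions and all~$j$. The least $k$ for which such an implementation of length~$n$ exists is $\opt_\Phi(n)$. If there is none, $\opt_\Phi(n)=\infty$.
\end{definition}

An LTL specification that is realizable in a pipeline by arbitrary strategies is realizable by finite-state ones~\cite{KV01,FS05}. By unfolding, $\opt_\Phi$ therefore does not change if arbitrary strategies are admitted.

Let $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$.

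\begin{definition}
A function $h\colon\{2,3,\dots\}\to\nats\cup\{\infty\}$ is \emph{tower-computable} if there are a constant $c\in\nats$ and a Turing machine that, on input~$n$, outputs $h(n)$ within $\tow(n+c)$ steps. Finite values are output in unary.
\end{definition}

In particular, the finite values of $h$ satisfy $h(n)\le\tow(n+c)$.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every tower-computable $h$ there is a scheme $\Phi$ of width one with $\opt_\Phi(n)=h(n)$ for all $n\ge2$. The operator $\Fp$ occurs only once in~$\Phi$, namely in $\plast$. The scheme can be computed from a machine for $h$ and its constant~$c$.
\end{theorem}

Each wire between two processes will carry the run of a finite automaton that reads back its own output after $D$ steps. With this much storage, the automaton can drive a clock whose period is exponential in~$D$. The environment chooses the phase of this clock, and the clock is used to enforce a longer delay on the next wire. The last of these wires has enough storage to compute~$h(n)$.

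\subsection{Delay-Line Machines}

A \emph{delay-line machine} $N$ has a finite set $Q$ of states, containing $\idle$ and a start state, a finite alphabet $\Gamma$, containing the blank $0$ and a separator~$\#$, and functions
\[
\wrt\colon Q\times\Gamma\to\Gamma,\qquad \nxt\colon Q\times\Gamma\to Q\setminus\{\idle\}.
\]
The value of $\wrt$ is $0$ in state $\idle$ and $\#$ in the start state. We call the elements of $Q\times\Gamma$ \emph{work letters}.

Let $a\in\{0,1\}^\omega$; the positions $t$ with $a(t)=1$ are its \emph{pulses}. A sequence $w$ of work letters $w(t)=(q(t),y(t))$ \emph{follows $N$ on $a$} if $q(0)=\idle$ and, for all~$t$:
\begin{itemize}
\item If $q(t)=\idle$, then $y(t)=0$. Further, $q(t+1)$ is the start state if $a(t)=1$, and is $\idle$ otherwise.
\item If $q(t)\ne\idle$, then $q(t+1)=\nxt(w(t))$.
\end{itemize}
The sequence \emph{has delay $D$} if
\[
y(t)=0\ \text{ for } t<D\qquad\text{and}\qquad y(t+D)=\wrt(w(t))\ \text{ for all } t.
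\]
For every $a$ and $D\ge1$, exactly one sequence follows $N$ on $a$ and has delay~$D$. We denote it by $\run_N^D(a)$. Its letter at position~$t$ is computable from $a(0)\cdots a(t-1)$ with finite memory.

\paragraph{The Counter}
The machine $C$ has the alphabet $\{0,1,\#\}$ and the following values of $(\wrt,\nxt)$.
\[
\begin{array}{l|ccc}
 & 0 & 1 & \#\\\hline
\mathit{start} & (\#,\mathit{copy}) & (\#,\mathit{copy}) & (\#,\mathit{copy})\\
\mathit{copy} & (0,\mathit{copy}) & (1,\mathit{copy}) & (\#,\mathit{carry})\\
\mathit{carry} & (1,\mathit{copy}) & (0,\mathit{carry}) & (\#,\mathit{carry})
\end{array}
\]
A \emph{tick} is a position with the work letter $(\mathit{carry},\#)$. Put
\[
g(D)=D\cdot2^{D-1}.
\]

\begin{lemma}\label{lem:counter}
Let $D\ge2$. If the first pulse of $a$ is $s$, then the ticks of $\run_C^D(a)$ are the positions $s+1+D+i\cdot g(D)$ with $i\ge1$. If $a$ has no pulse, there are no ticks.
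\end{lemma}

\begin{proof}
Without a pulse, $C$ stays idle. Otherwise, divide the positions from $s+1$ on into rounds of length~$D$. In round~$0$, the machine writes $\#0^{D-1}$. In every later round, it reads the output of the previous round, copies the separator, and increments the remaining $D-1$ bits, least significant bit first. Hence round~$e$ leaves the machine in state $\mathit{carry}$ if, and only if, $e$ is a positive multiple of $2^{D-1}$. Separators are read only at the beginning of a round, so the ticks are the positions $s+1+(e+1)D$ for these~$e$.
\end{proof}

\paragraph{The Evaluator}
Call $H\colon\nats\to\nats\cup\{\infty\}$ \emph{admissible} if $H(D)$ is computable in space $O(D)$ and is either $\infty$ or at most~$D$. One step of a machine will later occupy $L$ steps of the pipeline, so we let a machine report $H(D)$ in portions of size~$L$.

\begin{lemma}\label{lem:eval}
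Let $H$ be admissible. For every $L\ge1$ there is a delay-line machine $M$, of size polynomial in~$L$, whose states have weights in $\{0,\dots,L\}$ such that the following holds. The state $\idle$ has weight~$0$. If $D\ge2$ and $a$ has a pulse, then the sequence of weights along $\run_M^D(a)$ has the form
\[
0\cdots0\;\rho\;\underbrace{L\cdots L}_{u}\;0\,0\cdots\quad\text{with } uL+\rho=H(D)
\]
if $H(D)$ is finite, and the form $0\cdots0\,L\,L\cdots$ otherwise.
\end{lemma}

\begin{proof}
There is a deterministic linear bounded automaton with $O(L)$ states that, started on $D$ blank cells, computes $H(D)$ and divides it by~$L$. It halts with the quotient~$u$ in unary at the left end of the tape and with the remainder~$\rho$, or the symbol $\infty$, in its state. It senses the ends of the tape without leaving the tape. Write its configurations as words $c_0,c_1,\dots$ of length~$D$, repeating the halting configuration forever. In the word $\#c_0\#c_1\cdots$, the letter at position $t+D+1$ is a fixed function of the letters at $t-1$, $t$, and $t+1$.

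The machine $M$ writes this word. It begins with $\#$ and the first letter of~$c_0$, and continues with blanks up to and including the step at which it first reads~$\#$. At that point it has written $\#c_0$. From then on, the letter to be written is determined by the letter being read and the two letters read before, which $M$ keeps in its state.

All states used so far have weight~$0$. After reading a halting state, $M$ waits for the next~$\#$. It then spends one step in a state of weight~$\rho$, one step in a state of weight~$L$ for each of the $u$ marks it reads, and the rest of the run in a state of weight~$0$. If the result is $\infty$, it stays in a state of weight~$L$ instead.
\end{proof}

\subsection{The Specification}

Fix an admissible~$H$. For a number $b$, let $L=4b+5$ and let $M$ be the corresponding machine from Lemma~\ref{lem:eval}. We let $C$ and $M$ share only the state $\idle$, so $\wrt$ is a single function on the work letters of both machines. Their number is polynomial in~$b$. Hence we can fix $b$ so large that they have distinct codes in $\{0,1\}^b$. We identify work letters with their codes and give $(\idle,0)$ the code zero. The symbol $\oplus$ denotes bitwise exclusive-or.

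\paragraph{Frames}
We cut the bit stream on a wire into \emph{frames} of length~$L$, numbered from~$0$. A stream is \emph{framed} if every frame has the form
\[
1\,1\,0\;\;e_1\,0\;\;e_2\,0\;\cdots\;e_{2b+1}\,0 .
\]
The bits $e_1,\dots,e_{2b+1}$ of frame $t$ form, in this order, a \emph{key} $m(t)\in\{0,1\}^b$, a \emph{pulse bit} $a(t)$, and a \emph{work field} $w(t)\in\{0,1\}^b$. We say that the wire \emph{carries} $(m,a,w)$. Streams written by the environment need not be framed; we decode them by reading the same positions.

Let $\mathit{in}$ and $\mathit{out}$ be the two propositions of a process and put $\mathit{fs}=\mathit{out}\wedge\X\mathit{out}$. The formula
\[
\cond{Frame}\;=\;\mathit{fs}\wedge\G\Bigl(\mathit{fs}\rightarrow\X^L\mathit{fs}\wedge\textstyle\bigwedge_{i=1}^{2b+2}\X^{2i}\neg\mathit{out}\Bigr)
\]
says that the output is framed. In that case, $\mathit{fs}$ holds exactly at the first positions of frames. Every LTL property of the decoded input and output can then be expressed over $\mathit{in}$ and $\mathit{out}$: read $e_i$ as $\X^{2i+1}\mathit{in}$ or $\X^{2i+1}\mathit{out}$, replace $\X$ by $\X^L$, and relativize $\U$ and $\R$ to the positions satisfying~$\mathit{fs}$.

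\paragraph{Local Conditions}
Suppose that the input wire of a process carries $(m,a,w)$ and its output wire carries $(m',a',w')$, with $w'(t)=(q'(t),y'(t))$. The following are LTL properties of these sequences.
\begin{description}
\item[$\cond{Run}_N$:] $w$ follows $N$ on $a$.
\item[$\cond{Mask}$:] $m'(0)=0$ and $m'(t+1)=m(t)\oplus w(t+1)$ for all $t$.
\item[$\cond{Forward}$:] $a'(0)=0$, and $a'(t+1)=1$ if, and only if, $t$ is a pulse of $a$ other than the first.
\item[$\cond{Measure}$:] If $t_1<t_2$ are consecutive ticks of $w$, then $y'(t_2)=\wrt(w'(t_1))$.
\item[$\cond{Copy}$:] $m'(0)=0$, $a'(0)=0$, and $m'(t+1)=m(t)$ and $a'(t+1)=a(t)$ for all~$t$.
\item[$\cond{Delay}_D$:] $w'$ has delay $D$.
\end{description}
Note that $\cond{Run}_N$ constrains the input of a process. It is up to the preceding processes to make it true.

Let $\mathit{heavy}_i$ say that a frame starts now and that the state in its input work field has weight at least~$i$. Put $\beta=\neg\bigvee_{i=1}^{L}\X^i\mathit{heavy}_i$ and
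\begin{align*}
\pmid&=\cond{Frame}\wedge\cond{Run}_C\wedge\cond{Mask}\wedge\cond{Forward}\wedge\cond{Measure},\\
\plast&=\cond{Frame}\wedge\cond{Run}_M\wedge\cond{Mask}\wedge\G\Fp\beta .
\end{align*}

A frame of weight $i$ makes $\beta$ false at the $i$ positions preceding it. Suppose that the output is framed and $w=\run_M^D(a)$, where $D\ge2$ and $a$ has a pulse. By Lemma~\ref{lem:eval}, the positions at which $\beta$ fails form one interval of length $H(D)$. Thus,
\begin{equation}\label{eq:beta}
\G\Fp\beta\text{ holds with bound }k\quad\Longleftrightarrow\quad k\ge H(D).
\end{equation}
If $a$ has no pulse, then $\beta$ holds everywhere.

\subsection{Correctness}

We analyze the tail of the pipeline separately, because Section~\ref{sec:fork} uses it again. Let $1\le i\le n-1$. Assume that $p_{i+1},\dots,p_{n-1}$ have the formula $\pmid$, that $p_n$ has the formula $\plast$, and that the formula of $p_i$ implies $\cond{Frame}$. Let $N_j$ be the machine required on wire~$j$, i.e., $N_j=C$ for $i\le j<n-1$ and $N_{n-1}=M$.

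For the next two lemmas, fix an implementation that satisfies these formulas with some bound. The first lemma shows that the writer of a wire cannot put any additional knowledge into the work fields.

\begin{lemma}\label{lem:unique}
Let $i\le j\le n-1$. Two executions with the same keys and pulses on wire~$j$ also have the same work fields on wire~$j$.
\end{lemma}

\begin{proof}
Otherwise, let $t$ be the first frame in which the work fields differ. By $\cond{Run}_{N_j}$, we have $t\ge1$. Both streams are framed, so they agree on all bits before the work field of frame~$t$. Process $p_{j+1}$ reads only wire~$j$, and it writes the key $m'(t)$ before this work field arrives. Hence $m'(t)$ is the same in both executions. By $\cond{Mask}$, so is $w(t)=m'(t)\oplus m(t-1)$, a contradiction.
\end{proof}

We say that wire $j$ is \emph{$D$-faithful} if there is a $T$ with the following property: for all sequences $m$ and $a$ that are zero in all frames before~$T$, wire~$j$ carries $(m,a,\run_{N_j}^D(a))$ in some execution.

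\begin{lemma}\label{lem:step}
Let $i\le j\le n-2$ and $D\ge2$. If wire $j$ is $D$-faithful, then wire $j+1$ is $g(D)$-faithful.
\end{lemma}

\begin{proof}
Let $T$ witness that wire $j$ is $D$-faithful. Put $E=g(D)$ and $T'=T+D+2E+1$, and let $m'$ and $a'$ be zero before~$T'$. For each $s$ with $T\le s<T+E$, define
\begin{align*}
a_s(t)&=1\quad\text{if, and only if,}\quad t=s\ \text{ or }\ a'(t+1)=1,\\
w_s&=\run_C^D(a_s),\\
m_s(t)&=m'(t+1)\oplus w_s(t+1).
\end{align*}
The first pulse of $a_s$ is~$s$, so $w_s(t)$ is zero for $t\le s$. Consequently, $a_s$ and $m_s$ are zero before~$T$, and there is an execution in which wire~$j$ carries $(m_s,a_s,w_s)$. By $\cond{Forward}$ and $\cond{Mask}$, wire $j+1$ has the pulses~$a'$ and the keys~$m'$ in this execution. By Lemma~\ref{lem:unique}, its sequence $w'$ of work fields is \emph{the same for all~$s$}.

By Lemma~\ref{lem:counter} and $\cond{Measure}$, the execution for $s$ gives
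\begin{equation}\label{eq:delay}
y'(t+E)=\wrt(w'(t))
\end{equation}
for all $t=s+1+D+eE$ with $e\ge1$. As $s$ ranges over $E$ consecutive values, \eqref{eq:delay} holds for all $t\ge T+1+D+E=T'-E$.

The formula of $p_{j+2}$ ensures that $w'$ follows $N_{j+1}$ on~$a'$. In particular, $w'(t)=(\idle,0)$ for $t\le T'$. So both sides of \eqref{eq:delay} are blank for $t<T'-E$, and $y'(t)=0$ for $t<E$. Hence $w'$ has delay~$E$, i.e., $w'=\run^E_{N_{j+1}}(a')$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $D\ge2$ and $K=H(g^{n-1-i}(D))$, where $g^e$ is the $e$-fold iterate of~$g$.
\begin{enumerate}
\item If an implementation satisfies the formulas with bound $k$ and wire $i$ is $D$-faithful, then $k\ge K$.
\item If $K$ is finite, then $p_{i+1},\dots,p_n$ have finite-state strategies that satisfy their formulas with bound~$K$ whenever wire~$i$ carries a triple of the form $(m,a,\run^D_{N_i}(a))$.
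\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_j=g^{j-i}(D)$. For the first item, Lemma~\ref{lem:step} shows that wire $n-1$ is $D_{n-1}$-faithful. So in some execution its work fields are $\run_M^{D_{n-1}}(a)$ for a sequence~$a$ with a pulse, and \eqref{eq:beta} applies.

For the second item, we ensure inductively that the work fields on wire~$j$ are $\run_{N_j}^{D_j}(a)$, where $a$ are the pulse bits on this wire. Process $p_{j+1}$ simulates this run. Having read frame~$t$, it therefore knows $w(t+1)$ and can compute the key $m'(t+1)$ prescribed by $\cond{Mask}$. An inner process also computes $a'$ according to $\cond{Forward}$ and writes the work fields $\run_{N_{j+1}}^{D_{j+1}}(a')$. The last process fills its pulse bits and work fields with zeros.

Each output frame is computed from earlier input frames with finite memory, so these are finite-state strategies. They satisfy $\cond{Measure}$, because consecutive ticks on wire~$j$ are $D_{j+1}$ frames apart by Lemma~\ref{lem:counter}. They satisfy $\G\Fp\beta$ with bound~$K$ by \eqref{eq:beta} and the sentence following it. The other conjuncts hold by construction.
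\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h$ be computable in time $\tow(n+c)$ and put $D=\tow(c+2)$. Since $g(x)\ge2^x$ for $x\ge2$, we have $g^{n-2}(D)\ge\tow(n+c)$. Define
\[
H(g^{n-2}(D))=h(n)\qquad(n\ge2),
\]
and let $H$ be zero elsewhere. This function is admissible: we recover $n$ from the argument by iterating~$g$, and the argument bounds the running time of the machine for $h$ on input~$n$.

Take $\pmid$ and $\plast$ for this $H$, and let
\[
\pfirst=\cond{Frame}\wedge\cond{Copy}\wedge\cond{Delay}_D .
\]
Consider an implementation that realizes this scheme with bound~$k$. By $\cond{Copy}$, the environment can produce on wire~$1$ any keys and pulse bits that are zero in frame~$0$. By $\cond{Delay}_D$ and the formula of~$p_2$, the work fields on this wire are $\run_{N_1}^D(a)$. So wire~$1$ is $D$-faithful, and Lemma~\ref{lem:tail} with $i=1$ gives $k\ge h(n)$.

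Conversely, $p_1$ can satisfy $\pfirst$ with finite memory by copying keys and pulses and writing $\run_{N_1}^D(a')$. If $h(n)$ is finite, Lemma~\ref{lem:tail} extends this to an implementation with bound~$h(n)$. All steps of the construction are effective.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every scheme $\Phi$, of any width, there is a tower-computable $h$ with
\[
h(n)\le\opt_\Phi(n)\le2h(n)\qquad\text{for all }n\ge2 .
\]
If $\pfirst$ and $\pmid$ are LTL formulas, then $\opt_\Phi$ itself is tower-computable.
\end{theorem}

We may spend only one exponential per process, starting from a constant. The conjunction of all $n$ formulas has non-constant size, so we add the formulas one at a time, following~\cite{MT01}.

The \emph{size} of a parity automaton is its number of states plus its number of priorities. A path is accepting if the largest priority seen infinitely often is even. We use two standard facts. An LTL formula can be translated into a deterministic parity word automaton in doubly exponential time. Over fixed sets of labels and directions, an alternating parity tree automaton of size~$s$ can be translated into an equivalent nondeterministic one in time $2^{s^{O(1)}}$~\cite{MS95}.

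Fix $\Phi$ and $n$. Given a coloring~$r$, call strategies $f_1,\dots,f_j$ \emph{$r$-correct} if, for every input on wire~$0$ and every $i\le j$, the word $(x_{i-1},x_i)$ colored by~$r$ satisfies $\rel(\varphi_i)$. They need not be finite-state.

\begin{lemma}\label{lem:aut}
There is a constant $c$, depending only on $\Phi$, such that one can construct in time $\tow(n+c)$ a B\"uchi automaton $\mathcal W_n$ that accepts exactly the colorings~$r$ for which $r$-correct strategies $f_1,\dots,f_n$ exist.
\end{lemma}

\begin{proof}
Call $V\subseteq\Sigma^*$ \emph{$(j,r)$-sufficient} if there are $r$-correct $f_1,\dots,f_j$ such that $V$ contains all finite prefixes of all words they produce on wire~$j$. Let $\tau(V,r)$ be the tree with node set $\Sigma^*$ in which a node $v$ is labeled by $r(|v|)$ and by a mark that tells whether $v\in V$. We construct nondeterministic parity tree automata $\mathcal N_0,\dots,\mathcal N_n$ such that $\mathcal N_j$ accepts $\tau(V,r)$ if, and only if, $V$ is $(j,r)$-sufficient. The automaton $\mathcal N_0$ checks that all nodes are marked.

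For a strategy $f$ and $v\in\Sigma^*$, let $\hat f(v)$ consist of the first $|v|$ letters that $f$ outputs on an input starting with~$v$. A set $V'$ is $(j+1,r)$-sufficient if, and only if, there are a $(j,r)$-sufficient $V$ and a strategy $f$ such that
\begin{enumerate}
\item[(a)] every $x\in\Sigma^\omega$ whose prefixes all lie in $V$, together with the output of $f$ on~$x$ and the coloring~$r$, satisfies $\rel(\varphi_{j+1})$, and
\item[(b)] $\hat f(V)\subseteq V'$.
\end{enumerate}
The ``if'' direction is immediate. For the other direction, let $V$ be exactly the set of prefixes of the words on wire~$j$. These words form a closed set, as they are a continuous image of the compact space~$\Sigma^\omega$. So every $x$ in~(a) does occur on wire~$j$.

Let $\mathcal B$ be an automaton that reads $\tau(V,r)$ with the additional label $f(v)$ at each node~$v$. It runs $\mathcal N_j$ and, along every branch, a deterministic parity automaton of constant size for~(a). The two parity conditions can be merged at polynomial cost, as follows. For each priority $\pi$ of the constant-size automaton, store the largest priority of $\mathcal N_j$ seen since the previous occurrence of~$\pi$. When $\pi$ occurs, emit $\pi$ paired with this value. The lexicographically largest pair emitted infinitely often consists of the two largest recurring priorities. So it suffices to assign priorities to the pairs in lexicographic order, using even ones for the pairs of two even numbers. Thus $\mathcal B$ is a nondeterministic parity automaton of size polynomial in that of~$\mathcal N_j$.

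Next, we define an alternating automaton that reads $\tau(V',r)$ and has the states and priorities of~$\mathcal B$. The copy responsible for a node $v$ of the input tree of $\mathcal B$ sits at the node $\hat f(v)$, which has the same depth and hence the same color. It guesses the mark of~$v$, the letter $f(v)$, and a matching transition of~$\mathcal B$. If it guesses that $v$ is marked, then the current node has to be marked. For each letter $\sigma\in\Sigma$, it then sends the state chosen for $v\sigma$ in direction~$f(v)$. This automaton has an accepting run if, and only if, there are $V$ and $f$ that satisfy~(b) and are accepted by~$\mathcal B$. Removing alternation yields $\mathcal N_{j+1}$.

Hence there is a constant $e\ge1$ such that the size and the construction time of $\mathcal N_j$ are bounded by numbers $s_j$, where $s_0\ge2$ is constant and $s_{j+1}=2^{s_j^e}$. The numbers $u_j=2e\,s_j^e$ satisfy $u_{j+1}\le2^{u_j}$. Therefore $s_n\le\tow(n+O(1))$.

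Finally, $r$-correct $f_1,\dots,f_n$ exist if, and only if, $\mathcal N_n$ accepts $\tau(\Sigma^*,r)$. The labels of this tree depend only on the depth. Ignoring directions thus turns $\mathcal N_n$ into an alternating word automaton reading~$r$. We convert it into a B\"uchi automaton and add the requirement that the color changes infinitely often. This takes a constant number of further exponentials, which only changes~$c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Applying Lemma~\ref{lem:aut} to the $0$-unfolding of $\Phi$ decides whether $\opt_\Phi(n)=0$. In that case, put $h(n)=0$. Otherwise, let $h(n)$ be the least $K$ such that $\mathcal W_n$ accepts a coloring whose blocks all have length at most~$K$, and $\infty$ if there is no such~$K$.

If $\mathcal W_n$ accepts any word, it accepts an ultimately periodic one whose prefix and period have length at most $|\mathcal W_n|$. The period contains both colors, so $h(n)=O(|\mathcal W_n|)$. Each candidate $K$ is tested by intersecting $\mathcal W_n$ with a safety automaton of size $O(K)$. Hence $h(n)$ is computable in time polynomial in $|\mathcal W_n|$, and $h$ is tower-computable.

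If $1\le\opt_\Phi(n)=k<\infty$, then $\mathcal W_n$ accepts $(0^k1^k)^\omega$ by the first item of Lemma~\ref{lem:color}. So $h(n)\le\opt_\Phi(n)$. If $1\le h(n)<\infty$, the second item yields strategies that satisfy all formulas with bound $2h(n)$. As noted in Section~\ref{sec:prelim}, they can be chosen finite-state. So $\opt_\Phi(n)\le2h(n)$.

Now let $\pfirst$ and $\pmid$ be LTL formulas and let $h(n)$ be finite. For each $k\le2h(n)$, we decide whether bound $k$ is achievable by repeating the construction with the $k$-unfolding of $\plast$. This affects only the steps from $\mathcal N_{n-1}$ to~$\mathcal W_n$, which now take a fixed number of exponentials in $k+s_{n-1}$. The total time is again $\tow(n+O(1))$.
\end{proof}

The two theorems also say something about specifications without parameters.

\begin{corollary}
A set $S\subseteq\{2,3,\dots\}$ is the set of lengths at which some LTL scheme is realizable if, and only if, $S$ is decidable in time $\tow(n+O(1))$. In particular, there is a fixed LTL scheme of width one whose realizability is not decidable in time elementary in~$n$.
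\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:upper}. For sufficiency, apply Theorem~\ref{thm:lower} to the function that is $0$ on $S$ and $\infty$ elsewhere, and take the $0$-unfolding. For the last claim, fix a standard enumeration in which every Turing machine occurs infinitely often. Let $S$ contain $n$ if the $n$-th machine does not accept $n$ within $\tow(n)$ steps.
\end{proof}

\begin{corollary}
Given a scheme $\Phi$, it is $\Pi^0_1$-complete whether $\opt_\Phi(n)$ is finite for all~$n$. It is $\Sigma^0_2$-complete whether $\sup_n\opt_\Phi(n)$ is finite, and hardness holds even for schemes that are realizable at every length.
\end{corollary}

\begin{proof}
Both $\opt_\Phi(n)<\infty$ and $\opt_\Phi(n)\le k$ are decidable, which gives membership. For hardness, we use the effectiveness of Theorem~\ref{thm:lower}. For the first problem, let $h(n)$ be $\infty$ if a given machine halts within $n$ steps, and $0$ otherwise. For the second, let $h(n)$ be the number of distinct elements that a given enumerator lists within $n$ steps. This function is bounded if, and only if, the enumerated set is finite, which is a $\Sigma^0_2$-complete property.
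\end{proof}

\begin{remark}\label{rem:templates}
It matters that the implementation may depend on~$n$. Suppose instead that three fixed Moore machines are used for all lengths. Their product has $2^{O(n)}$ states. A finite system that satisfies a fixed \prompt{} formula with some bound does so with a bound linear in its size~\cite{AETP01,KPV09}. Applied to each local formula, this shows that the least bound is $2^{O(n)}$ or infinite. Exponential growth does occur: require $p_1$ to output~$1$ forever and every inner process to forward every second~$1$, and let $\plast=\G\Fp\mathit{in}$. In particular, the scheme for $h=\tow$ is realizable at every length, but no fixed machines realize it at all lengths.
\end{remark}

\section{Beyond Architectures without Information Forks}\label{sec:fork}

A \emph{forked pipeline} is a pipeline of length $n\ge3$ in which $p_2$ reads an additional wire from the environment, the \emph{side wire}. Now each of $p_1$ and $p_2$ has an input that the other does not see, which is an information fork. A \emph{forked scheme} has a fourth formula for~$p_2$, over the three wires adjacent to~$p_2$. The function $\opt_\Phi$ is defined as before, with finite-state implementations.

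A function $h\colon\{3,4,\dots\}\to\nats\cup\{\infty\}$ is \emph{computable from above} if the set $\{(n,k)\in\nats^2\mid n\ge3,\ h(n)\le k\}$ is recursively enumerable. This includes all computable functions, and also the running time of the $n$-th Turing machine.

\begin{theorem}\label{thm:fork}
A function equals $\opt_\Phi$ for some forked scheme $\Phi$ if, and only if, it is computable from above. Width one and a single occurrence of $\Fp$ suffice.
\end{theorem}

\begin{proof}
Finite-state implementations can be enumerated and model checked, so $\opt_\Phi$ is computable from above.

Conversely, let $h$ be computable from above and fix an enumerator of the pairs $(n,k)$ with $h(n)\le k$. On numbers greater than one, $g$ is injective and has even values. So for odd $D\ge3$, the number $g^{n-3}(D)$ determines both $n$ and~$D$. Let $H(g^{n-3}(D))$ be the least $k\le D$ such that $(n,k)$ is listed within $D$ steps, and $\infty$ if there is none. Let $H$ be zero elsewhere. Then $H$ is admissible and
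\begin{equation}\label{eq:min}
h(n)=\min\{H(g^{n-3}(D))\mid D\ge3\text{ odd}\}.
\end{equation}
Take $\pmid$ and $\plast$ for this~$H$. The first two formulas will let the implementation choose~$D$.

The formula of $p_1$ consists of $\cond{Frame}$ and the following requirements. The keys on wire~$1$ alternate between $0^b$ and~$1^b$. If wire~$0$ has no pulse, then neither has wire~$1$. If the first pulse on wire~$0$ is $t-1$, then wire~$1$ has exactly two pulses, $t$ and some $t'\ge t+3$, and the keys in these two frames differ. Thus $t'-t$ is odd.

The formula of $p_2$ consists of $\cond{Frame}$, of $\cond{Copy}$ from the side wire to wire~$2$, of $\cond{Measure}$ with the pulses of wire~$1$ in place of ticks, and of the following condition for $e\in\{0,1\}$.
\begin{description}
\item[$\cond{Sync}_e$:] Suppose that $z$ is the first frame with a non-idle state on wire~$2$ and that the first pulse on wire~$1$ is $z+e$. Then there is a first frame $z'$ with $y'(z')\ne0$ on wire~$2$, and the second pulse on wire~$1$ is $z'+e$.
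\end{description}
All these requirements are first-order properties of the sequence of frames, and hence expressible in LTL.

Consider an implementation that realizes this scheme with bound~$k$. For each $t\ge1$, fix a stream on wire~$0$ whose first pulse is $t-1$. It determines the pulses $t$ and $\delta(t)$ on wire~$1$, whatever happens on the side wire. On the other hand, by $\cond{Copy}$ and Lemma~\ref{lem:unique} with $i=j=2$, the contents of wire~$2$ depend only on the side wire.

Let $z\ge2$ and choose a stream on the side wire whose first pulse is $z-2$. Then $z$ is the first non-idle frame on wire~$2$. Combine this stream with the streams fixed for $t=z$ and for $t=z+1$. Wire~$2$ is the same in both executions, so $\cond{Sync}_0$ and $\cond{Sync}_1$ give $\delta(z+1)=\delta(z)+1$. Hence there is an odd $D\ge3$ with $\delta(t)=t+D$ for all $t\ge2$.

Varying wire~$0$ and applying $\cond{Measure}$, we find that every sequence of work fields on wire~$2$ satisfies $y'(t+D)=\wrt(w'(t))$ for all $t\ge2$. If wire~$2$ has no pulse before frame $D+2$, then $w'(t)=(\idle,0)$ for $t\le D+2$, and so $w'$ has delay~$D$. By $\cond{Copy}$ and the formula of $p_3$, wire~$2$ is therefore $D$-faithful. Lemma~\ref{lem:tail} with $i=2$ and \eqref{eq:min} give $k\ge H(g^{n-3}(D))\ge h(n)$.

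Finally, let $h(n)$ be finite and let $D$ attain the minimum in~\eqref{eq:min}. Let $p_1$ place its two pulses $D$ frames apart, and let $p_2$ copy the side wire as required and write $\run_{N_2}^D(a')$. Both strategies are finite-state and $\cond{Measure}$ holds. The first non-blank letter of the run is written in frame~$z$ and read in frame $z+D$, so $\cond{Sync}_0$ and $\cond{Sync}_1$ hold as well. Lemma~\ref{lem:tail} completes the implementation with bound~$h(n)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have classified the growth of prompt bounds in synchronous pipelines with local specifications, where the implementation is chosen for each length. Up to a factor of two, the least bounds are the functions computable in unary in time $\tow(n+O(1))$. So the non-elementary bounds that come with the reduction to LTL in~\cite{JTZ18} cannot be avoided by any method, even for three fixed formulas over one-bit wires. One additional input to the second process removes every computable limit on the finite values.

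Several questions remain. If all three formulas contain prompt operators, we know $\opt_\Phi$ only up to a factor of two, and an exact description is open. For fixed process templates, growth is at most exponential, but we have not determined which rates occur. Finally, our construction depends on synchronous timing, so it does not settle the question for asynchronous systems under bounded fair scheduling.

\end{document}
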